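# Minimal penalties for autoregressive order selection by Gaussian likelihood with randomly missing data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let a stationary causal autoregression of order $q\ge1$ have i.i.d. centered innovations $\varepsilon_t$ of unit variance. Its order is selected among $0,\dots,K$, with $K\ge 2q$ fixed, by penalizing the Gaussian likelihood of the observed data with $C_n=o(n)$ per parameter. With complete data, $C_n\to\infty$ ensures consistency. We prove that when values are deleted independently with any fixed probability in $(0,1)$, the criterion is weakly consistent if and only if $E\min(\varepsilon^4,nC_n)=o(C_n)$. No deterministic penalty is consistent for all finite variance autoregressions. The conditions $C_n/\log\log n\to\infty$ and $C_n/n\to0$ guarantee strong consistency exactly when $E\varepsilon^4<\infty$, and the critical constant is unbounded in the kurtosis. For tail index $2<\alpha<4$ and a vanishing deletion rate, a diverging penalty is consistent exactly when the expected number of missing values is $o((nC_n)^{\alpha/4})$. For the *EM*-based criteria $IC_Q$ and $IC_{cd}$ we obtain a stronger necessary condition, valid outside a discrete set of deletion rates.

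**KEYWORDS** Autoregression; Consistency; Heavy tails; Information criteria; Missing data.

**MATHEMATICS SUBJECT CLASSIFICATION** 62F12, 62M10

## 1. Introduction

The order of an autoregression is usually chosen by adding a penalty $kC_n$ to minus twice the maximized Gaussian log-likelihood. The choice $C_n=2$ gives *AIC* (Akaike, 1973) and $C_n=\log n$ gives *BIC* (Schwarz, 1978). Hannan and Quinn (1979) located the threshold for strong consistency at $2\log\log n$, a value that does not depend on the innovation law. Knight (1989) showed that order selection remains consistent for innovations of infinite variance. For i.i.d. data and possibly misspecified models, Nishii (1988) proved strong consistency under the conditions

$$C_n/\log\log n\to\infty,\qquad C_n/n\to0. \tag{1}$$

When some values are missing, one may penalize the observed data likelihood, which the Kalman filter provides (Jones, 1980). We call this criterion $IC$. One may also penalize the $Q$ function of the *EM* algorithm, as in the criteria $IC_{cd}$ and $IC_Q$ that originate with Cavanaugh and Shumway (1998) and Ibrahim et al. (2008). El Matouat et al. (2016) state that (1) remains sufficient for these two criteria if the observed fraction stays away from zero. They assume i.i.d. data and square integrable scores, and they argue by reduction to $IC$. Their main illustration is an autoregression with randomly discarded values.

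We determine how far such penalty conditions can be carried in this autoregressive setting. The complete data theory suggests two improvements of (1): a fixed multiple of $\log\log n$ should suffice, and a finite variance should be the only moment needed. We show that both fail at every positive deletion rate. The exact condition for weak consistency of $IC$ is

$$E\min(\varepsilon^4,nC_n)=o(C_n), \tag{2}$$

provided $C_n=o(n)$, the process is not white noise, and the candidate orders reach far enough (Assumption B3). For instance, *BIC* is inconsistent for Student innovations with four degrees of freedom. The reason is that gaps bring the squared innovations into the score of the autoregressive coefficients. The central step, Theorem 2, shows that these terms cannot cancel.

Asymptotic normality for time series with missing values goes back to Dunsmuir and Robinson (1981). The closest analogue of our phenomenon is the slow convergence of Gaussian likelihood estimators in GARCH models with infinite fourth moment (Hall and Yao, 2003), where the squared innovations come from the model itself. Balov (2013) found that a node-average likelihood for incomplete Bayesian network data needs a penalty above $\sqrt n$. Penalties above $\sqrt n$ also appear as a sufficient condition for a $Q$-based criterion in Garcia et al. (2010). The entropy term that separates $Q$ from the log-likelihood is discussed by Baudry (2015) and Shimodaira and Maeda (2018). We know of no earlier result showing that random deletion destroys the consistency of the penalized observed likelihood for an autoregression.

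Section 2 expands the likelihood and studies its score. Section 3 derives the consistency conditions, and Section 4 works out two examples.

## 2. Gaussian likelihood estimation with missing data

Fix $K$. For $\phi\in\mathbb R^K$ put $a_\phi(z)=1-\phi_1z-\dots-\phi_Kz^K$. Let $\Phi$ be the bounded open set on which $a_\phi$ has no zero in $|z|\le1$. We identify $\mathbb R^k$ with the vectors whose last $K-k$ coordinates vanish, and set $\Phi_k=\Phi\cap\mathbb R^k$. The letters $c,c'$ denote positive constants that may change from line to line.

**Assumption B1.** The process is the stationary solution of $X_t=\sum_j\phi^0_jX_{t-j}+\varepsilon_t$, where $\phi^0\in\Phi$ has exact order $q<K$. The $\varepsilon_t$ are independent copies of $\varepsilon$, with $E\varepsilon=0$ and $E\varepsilon^2=1$.

**Assumption B2.** The value $X_t$ is observed when $R_t=1$. The $R_t$ are i.i.d. Bernoulli$(p)$, $0<p\le1$, and independent of the innovations.

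**Assumption B3.** We have $p<1$, $q\ge1$ and $K\ge q+s$, where $s=\gcd\{j:\phi^0_j\ne0\}$.

The unit variance is only a normalization, since the variance will be estimated. The inequality $K\ge q+s$ is automatic when $s=1$ or $K\ge2q$.

### 2.1 The likelihood and its blocks

For a finite set $O$ of integers, let $\Gamma_O(\phi)$ be the covariance matrix on $O$ of the autoregression with coefficients $\phi$ and unit innovation variance. Write $\Gamma=\Gamma_{\{1,\dots,K\}}(\phi^0)$. Let $O_n$ be the set of observed times in $[1,n]$, let $N=|O_n|$, and put

$$W_n(\phi)=x_{obs}^T\Gamma_{O_n}(\phi)^{-1}x_{obs},\qquad D_n(\phi)=\log\det\Gamma_{O_n}(\phi).$$

The Gaussian likelihood is maximized over the innovation variance at $\sigma^2=W_n/N$. Up to an additive constant, minus twice its logarithm is then

$$L_n(\phi)=N\log(W_n(\phi)/N)+D_n(\phi).$$

Call a 0–1 string a *word* if its first run of $K$ ones occurs at its end. The sequence $R_1R_2\cdots$ splits into i.i.d. words $w_0,w_1,\dots$. The word $w_j$ contains $N_j$ ones, ends at time $\tau_j$, and has a length $\ell_j$ with exponential tails. Put $\nu_n=\max\{j:\tau_j\le n\}$.

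For $j\ge1$, let $e_j$ be the vector of innovations in the block $(\tau_{j-1},\tau_j]$ and $Y_j$ the vector of values observed there. Let $U_j=(X_{\tau_{j-1}},\dots,X_{\tau_{j-1}-K+1})$. This vector is observed, has mean zero and covariance $\Gamma$, and is independent of $(w_j,e_j)$. The sequence $(w_j,e_j,U_j)$ is stationary and ergodic. To see this, cut the innovations up to time $\tau_0$ with auxiliary independent words. Then $U_j$ is a fixed function of the past of an i.i.d. sequence.

Under the Gaussian model, the law of $Y_j$ given the earlier observations is $\mathcal N(A_wU_j,\sigma^2\Sigma_w)$, where $w=w_j$ and $\Sigma_w=B_wB_w^T$. Here $B_w$ consists of the observed rows of the lower triangular Toeplitz matrix $\Psi$ with symbol $1/a_\phi$. The matrix $A_w$ is $B_w$ times a matrix with entries among $0,\phi_1,\dots,\phi_K$. The data satisfy $Y_j=A_w(\phi^0)U_j+B_w(\phi^0)e_j$. Set

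$$W^{(j)}=(Y_j-A_wU_j)^T\Sigma_w^{-1}(Y_j-A_wU_j),\qquad D^{(j)}=D_w=\log\det\Sigma_w .$$

Then $W_n$ and $D_n$ are the sums of these terms over $1\le j\le\nu_n$, plus two boundary terms. The first comes from $w_0$ and is a fixed smooth function on $\Phi$. The second comes from the unfinished block $\nu_n+1$. All terms are nonnegative, because every one-step conditional variance is at least one.

On the closure $\bar\Phi$, the coefficients of $a_\phi^{-r}$ are dominated by those of $(1-z)^{-rK}$. Also $\|\Psi^{-1}\|\le2^K$, so $\|\Sigma_w^{-1}\|\le4^K$. Hence $W^{(j)}$, $D^{(j)}$ and their first two derivatives are bounded on $\bar\Phi$ by

$$M_j=c\,\ell_j^{\,c}(1+|U_j|^2+|e_j|^2).$$

The same bound holds for any initial portion of the block, and for the determinant terms $c\ell_j^{\,c}$ suffices.

By the Borel–Cantelli lemma, $M_j=o(j)$ a.s., and $M_j=o(\sqrt j)$ a.s. if $E\varepsilon^4<\infty$. In all cases $M_{\nu_n+1}=o_P(\sqrt n)$, since $E(M_j\mid R)\le c'\ell_j^{\,c'}$ and $\max_{j\le n}\ell_j=O(\log n)$ a.s.

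### 2.2 Asymptotic results

Put $\bar W=EW^{(1)}/EN_1$, $\bar D=ED^{(1)}/EN_1$ and $\bar L=\log\bar W+\bar D$. These functions do not depend on the innovation law. Moreover, $\bar W>0$ on $\bar\Phi$ and $\bar W(\phi^0)=1$.

By the uniform ergodic theorem, almost surely, $W_n/N\to\bar W$ and $D_n/N\to\bar D$ with two derivatives, locally uniformly on $\Phi$. Since the boundary terms are nonnegative, we also have $L_n/N\ge\bar L-o(1)$ uniformly on $\Phi$.

With a superscript $0$ for evaluation at $\phi^0$, the formula for the Gaussian Kullback–Leibler divergence gives

$$EN_1\{\bar L(\phi)-\bar L(\phi^0)\}=2E\,KL\big(\mathcal N(A^0U_1,\Sigma^0);\ \mathcal N(AU_1,\bar W(\phi)\Sigma)\big). \tag{3}$$

Keep only the word $1^K$ and its first coordinate. With $\delta=\phi-\phi^0$, this bounds (3) below by

$$p^K\min_{\sigma^2}\{\log\sigma^2+(1+\delta^T\Gamma\delta)/\sigma^2-1\}=p^K\log(1+\delta^T\Gamma\delta).$$

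So $\phi^0$ is the unique minimizer of $\bar L$ on $\bar\Phi$, and $J=\frac12\nabla^2\bar L(\phi^0)$ is positive definite. Let $v_1,\dots,v_K$ be the Gram–Schmidt orthonormalization of the coordinate vectors for the inner product $J$. Thus $v_k\in\mathbb R^k$ has a positive $k$th coordinate. Define

$$S_n=-\tfrac12\nabla L_n(\phi^0),\qquad g=\nabla\bar D(\phi^0)=-\nabla\bar W(\phi^0),\qquad \Lambda_k=\inf_{\Phi_q}L_n-\inf_{\Phi_k}L_n .$$

Let a dot denote differentiation at $\phi^0$ in a direction $u$. With all matrices evaluated at $\phi^0$, put

$$F_w(u)=\tfrac12B_w^T\Sigma_w^{-1}\{\dot\Sigma_w-(g\cdot u)\Sigma_w\}\Sigma_w^{-1}B_w .$$

Define $d_{w,i}\in\mathbb R^K$ by $u\cdot d_{w,i}=F_w(u)_{ii}$. These vectors are bounded by a polynomial in the length of $w$. If $w$ has $N_w$ ones, then

$$\sum_iu\cdot d_{w,i}=\tfrac12\{\dot D_w-(g\cdot u)N_w\},\qquad\text{so that}\qquad E\sum_id_{w_1,i}=0. \tag{4}$$

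Finally, with $w=w_j$, define $\xi_j$, $\zeta_j$ and $Z_m$ by

$$u\cdot\xi_j=(\dot A_wU_j)^T\Sigma_w^{-1}B_we_j+\sum_{i\ne i'}F_w(u)_{ii'}e_{j,i}e_{j,i'},$$

$$\zeta_j=\sum_id_{w,i}(e_{j,i}^2-1),\qquad Z_m=\sum_{j=1}^m\zeta_j .$$

The $\zeta_j$ are i.i.d. The $\xi_j$ are stationary ergodic martingale differences, and they are square integrable under B1 and B2 alone.

We use two classical facts on stationary ergodic martingale differences of finite variance $\omega^2$. Their partial sums satisfy the functional central limit theorem (Billingsley, 1968, Theorem 23.1). Divided by $\sqrt{2n\log\log n}$, they have upper limit $\omega$ a.s. (Stout, 1970).

**Theorem 1.** *Under Assumptions B1 and B2, the following hold.*

*(a) For $k<q$, $\limsup\Lambda_k/n<0$ a.s.*

*(b) For $k\ge q$, almost surely, $L_n$ has a minimizer $\hat\phi_k$ in $\Phi_k$ for large $n$, and*

$$N(\hat\phi_k-\phi^0)=\sum_{i\le k}(v_i\cdot S_n)v_i+o(|S_n|),\qquad N\Lambda_k=\sum_{q<i\le k}(v_i\cdot S_n)^2+o(|S_n|^2). \tag{5}$$

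*(c) We have $W_n(\phi^0)/N\to1$ and $S_n=o(n)$ a.s., and*

$$\frac{W_n(\phi^0)}{N}S_n=\sum_{j=1}^{\nu_n}\xi_j+Z_{\nu_n}+r_n,\qquad r_n=o_P(\sqrt n).$$

*Moreover, $r_n=o(\sqrt{n\log\log n})$ a.s. along the times $\tau_j$, and along all $n$ if $E\varepsilon^4<\infty$.*

*(d) If $\kappa=E\varepsilon^4-3$ is finite, then $\xi_1+\zeta_1$ has the positive definite covariance matrix $EN_1(J+\kappa\Omega)$, where $\Omega=E\sum_id_{w_1,i}d_{w_1,i}^T/EN_1$.*

**Proof.** The uniform lower bound on $L_n/N$ and the uniqueness of the minimizer of $\bar L$ give (a). They also show that $\hat\phi_k$ eventually exists and tends to $\phi^0$ for $k\ge q$. On shrinking neighborhoods of $\phi^0$ we have $\nabla^2L_n=2N(J+o(1))$. The inverse of the leading $k\times k$ block of $J$ is $\sum_{i\le k}v_iv_i^T$. Taylor's formula gives (b).

The first two statements of (c) follow from $\bar W(\phi^0)=1$ and $\nabla\bar L(\phi^0)=0$. At $\phi^0$,

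$$\frac{W_n}{N}S_n=-\tfrac12\{\nabla W_n+\nabla D_n+g(W_n-N)\}-\frac{W_n-N}{2N}(\nabla D_n-gN). \tag{6}$$

In one block, $W^{(j)}=e^TB^T\Sigma^{-1}Be$, $\dot D^{(j)}=\operatorname{tr}(\Sigma^{-1}\dot\Sigma)$ and

$$\dot W^{(j)}=-2(\dot AU)^T\Sigma^{-1}Be-e^TB^T\Sigma^{-1}\dot\Sigma\Sigma^{-1}Be .$$

So block $j$ contributes $\xi_j+\zeta_j$ to the first term of (6). The boundary terms were bounded in Section 2.1, and there is no unfinished block when $n=\tau_j$.

Up to a power of $\log n$, the vector $\nabla D_n-gN$ is a sum of centered square integrable i.i.d. terms. It is therefore $O_P(\sqrt n)$, and $O(\sqrt{n\log\log n})$ a.s. Its factor in (6) tends to zero, which proves (c).

For (d), the vectors $\xi_1$ and $\zeta_1$ are uncorrelated, as are the two parts of $\xi_1$. This follows from $EU_1=0$, $E\varepsilon=0$ and independence. The covariance of $\xi_1$ does not depend on the innovation law, and the word $1^K$ shows that it is at least $p^K\Gamma$. The covariance of $\zeta_1$ is $(\kappa+2)EN_1\Omega$.

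For Gaussian innovations, $u\cdot(\xi_1+\zeta_1)$ is the block score along the curve $(\phi,\sigma^2)=(\phi^0+tu,\bar W(\phi^0+tu))$. By (3), its variance is $EN_1u^TJu$. This proves (d) for $\kappa=0$, and hence in general. □

With complete data all the $d_{w,i}$ vanish. The next result shows that any positive deletion rate changes this. Its proof uses an infinitesimal form of the fact that principal minors determine a symmetric matrix up to signs (Engel and Schneider, 1980).

**Theorem 2.** *Suppose that Assumptions B1–B3 hold and that $u_j\ne0$ for some multiple $j$ of $s$. Then the numbers $u\cdot d_{w,i}$ take both positive and negative values.*

**Proof.** Every word has positive probability. By (4), it is enough to show that these numbers are not all zero. Suppose that they are. Then $\dot D_w=(g\cdot u)N_w$ for every word.

Consider the curve $(\phi,\sigma^2)=(\phi^0+tu,e^{-t\,g\cdot u})$. Let $\gamma$ and $\dot\gamma$ be the autocovariance function and its derivative at $t=0$. For a finite set $O$, the derivative of the log-determinant of the covariance matrix on $O$ is

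$$\Delta(O)=\sum_{i,j\in O}(\Gamma_O^{-1})_{ij}\,\dot\gamma(i-j).$$

Our supposition says that appending a word to a pattern that ends with $K$ ones does not change $\Delta$.

Let $I$ be a set of $K$ consecutive integers, and let $I_-,I_+$ be translates of $I$ far to the left and right of $O$. Any string ending in $01^K$ is a concatenation of words, so $\Delta(I_-\cup O\cup I_+)=\Delta(I)$. As the translates recede, the left side tends to $\Delta(O)+2\Delta(I)$, because $\gamma$ and $\dot\gamma$ vanish at infinity. The choice $O=\emptyset$ gives $\Delta(I)=0$. Hence $\Delta(O)=0$ for every finite $O$. In particular, $\dot\gamma(0)=0$.

Join two distinct integers $i,j$ when $\gamma(i-j)\ne0$. We show by induction on the graph distance that $\dot\gamma(i-j)=0$ whenever $i$ and $j$ are connected. Let $O$ be a shortest path from $i$ to $j$, listed in path order. Then $\Gamma_O$ is tridiagonal with nonzero entries next to the diagonal. Up to sign, $(\Gamma_O^{-1})_{ij}$ is the product of the superdiagonal entries divided by $\det\Gamma_O$, so it is nonzero. By induction, $0=\Delta(O)=2(\Gamma_O^{-1})_{ij}\dot\gamma(i-j)$, as required.

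Write $a=a_{\phi^0}$. The component of $0$ is a subgroup $s'\mathbb Z$, with $s'\geq1$ since $q\ge1$. So $|a|$ on the unit circle is invariant under rotation by $2\pi/s'$. A polynomial with no zero in the closed disc and with $a(0)=1$ is determined by this modulus. Thus $a$ is invariant too, and $s'$ divides $s$. We conclude that $\dot\gamma=0$ on $s\mathbb Z$.

On $|z|=1$, the generating function of $\dot\gamma$ is

$$|a(z)|^{-2}\Big\{2\operatorname{Re}\frac{\sum_ju_jz^j}{a(z)}-g\cdot u\Big\}.$$

Its average over the rotations by multiples of $2\pi/s$ is zero. Hence $\sum_{s\mid j}u_jz^j/a(z)$ has constant real part on the circle. This function is holomorphic near the closed disc and vanishes at $0$, so it is identically zero. This contradicts the hypothesis on $u$. □

We shall also need the effect of a single missing value.

**Lemma 1.** *Let $q\ge1$ and $K\ge2q$. When $p=1$, we have $g=0$, $J=\Gamma$ and $d_{1^K,i}=0$. Let $u$ be the vector $v_{2q}$ computed for $p=1$. Then every word with exactly one zero satisfies*

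$$\dot D_w=-2(\phi_q^0)^2/(1+|\phi^0|^2)\ne0 .$$

**Proof.** For $p=1$ we have $\bar D=0$ and $\bar W=1+\delta^T\Gamma\delta$. Also, $F_{1^K}$ is the symmetric part of the strictly triangular matrix $\Psi^{-1}\dot\Psi$. This gives the first statement.

By symmetry of the autocovariance, $X_{t-2q}-\sum_{j\le q}\phi_j^0X_{t-2q+j}$ has variance one and is orthogonal to all values after time $t-2q$. It therefore equals $\sum_ju_jX_{t-j}$. So $u_j=0$ for $j<q$ and $u_q=-\phi_q^0$.

If $w$ has its only zero in position $i$, the cofactor formula gives $\det\Sigma_w=((\Psi\Psi^T)^{-1})_{ii}=1+|\phi|^2$. Differentiating its logarithm along $u$ finishes the proof. □

### 2.3 The exact size of the score

For $b>0$, put

$$T_n(b)=nE\min(1,\varepsilon^4/b^2).$$

This function of $b$ is continuous, decreases to zero, and satisfies $T_n(b)\ge cn/\max(b,1)^2$.

**Lemma 2.** *(a) Under B1 and B2, $P(\max_{m\le n}|Z_m|>b)\le cT_n(b)$ for $b\ge1$.*

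*(b) Let $G_m$ be a sum of $m=m_n\to\infty$ independent copies of $\varepsilon^2-1$, and let $b_n^2/m\to\infty$. If $P(|G_m-x_n|\le cb_n)\to1$ for some numbers $x_n$, then $T_m(b_n)\to0$.*

*(c) Let a random vector $V$ and a real variable $G$ be independent. Let $x$ be a median of $G$ and let $d\ne0$. If $P(|V+dG|\le b)\ge0.9$, then $P(|V+dx|\le3b)\ge0.8$.*

**Proof.** (a) Replace each $e_{j,i}^2$ by $\min(e_{j,i}^2,b)$. This alters the first $n$ blocks with probability at most $nE\ell_1P(\varepsilon^2>b)\le cT_n(b)$. By (4), the modified $\zeta_j$ still have mean zero. Their second moment is at most $cE\min(\varepsilon^4,b^2)$. Apply Kolmogorov's inequality.

(b) Let $G'_m$ be an independent copy. The variables $(G_m-G_m')/b_n$ are tight, and each weak limit is symmetric with bounded support. A limit of sums of a growing number of i.i.d. terms is infinitely divisible, and an infinitely divisible law with bounded support is a point mass (Feller, 1971). So these variables tend to zero in probability.

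With $y=(\varepsilon_1^2-\varepsilon_2^2)/b_n$, it follows that $(E\cos ty)^m\to1$ uniformly on $0\le t\le1$. Since $0\le E\cos ty\le1$, we get $mE(1-\cos ty)\to0$ uniformly. Integration in $t$ gives $mE\min(1,y^2)\to0$. Restricting to $\varepsilon_1^2\ge4$ and to the event $\varepsilon_2^2\le2$, which has probability at least $1/2$, we obtain $T_m(b_n)\le o(1)+16m/b_n^2\to0$.

(c) For some fixed vector $v$ we have $P(|v+dG|\le b)\ge0.9$. So $G$ lies with probability at least $0.9$ in an interval of length at most $2b/|d|$. This interval contains $x$, and the triangle inequality concludes. □

We use these statements through the following decomposition. Fix a word $w$ and a position $i$, and write $d=d_{w,i}$. Let $G_m$ be the sum of $e_{j,i}^2-1$ over the first $m$ blocks $j\ge1$ with $w_j=w$. The sequence $(G_m)$ is independent of $R$ and all the other innovations taken together.

Take $m=\lfloor\rho n\rfloor$ with $\rho>0$ small enough. These $m$ blocks end by time $n$ on an event that depends only on $R$ and has probability tending to one. On that event,

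$$Z_{\nu_n}=V_n+dG_m,\qquad V_n\text{ independent of }G_m, \tag{7}$$

where we set $V_n=0$ off the event.

**Proposition 1.** *Suppose that Assumptions B1–B3 hold. Let $u$ be as in Theorem 2 and let $b_n>0$. The following are equivalent.*

*(i) $T_n(b_n)\to0$.*

*(ii) $S_n=o_P(b_n)$.*

*(iii) There is $c$ such that $P(u\cdot S_n\le cb_n+\eta|S_n|)\to1$ for every $\eta>0$.*

**Proof.** Condition (i) forces $b_n/\sqrt n\to\infty$. It then implies (ii) by Theorem 1(c), Doob's inequality for the $\xi_j$, and Lemma 2(a). Clearly (ii) implies (iii). Now assume (iii).

*First case: $E\varepsilon^4<\infty$.* By Theorem 1, $S_n/\sqrt n$ has a nondegenerate normal limit. For $\eta<|u|$, this limit charges every set $\{z:u\cdot z>c'+\eta|z|\}$. So $b_n/\sqrt n\to\infty$, and $T_n(b_n)\le nE\varepsilon^4/b_n^2\to0$.

*Second case: $E\varepsilon^4=\infty$.* Suppose that $T_n(b_n)\ge\delta_0$ along a subsequence. Take $\delta_0>0$ so small that the bound in Lemma 2(a) is at most $0.05$ when $T_n(b)\le\delta_0$. Increasing $b_n$ preserves (iii), so we may assume $T_n(b_n)=\delta_0$ on the subsequence. Then $b_n\to\infty$ and

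$$b_n^2/n=E\min(\varepsilon^4,b_n^2)/\delta_0\to\infty .$$

By Theorem 1(c), condition (iii) holds with $Z_{\nu_n}$ in place of $S_n$ and a larger constant.

Take $d=d_{w,i}$ with $u\cdot d\ne0$, and let $x_m$ be a median of $G_m$. By (7) and Lemma 2(a) and (c), the event $|V_n+dx_m|\le3b_n$ eventually has probability at least $0.8$. Put $\eta=|u\cdot d|/(2|d|)$. On this event, if (7) holds and $G_m-x_m$ has the sign of $u\cdot d$, then

$$u\cdot Z_{\nu_n}-\eta|Z_{\nu_n}|\ge\tfrac12|u\cdot d|\,|G_m-x_m|-3(|u|+\eta)b_n .$$

Independence and (iii) now give $P(\operatorname{sign}(u\cdot d)(G_m-x_m)>c'b_n)\to0$ for some $c'$.

Theorem 2 provides both signs of $u\cdot d$. We use the same $\rho$ for both, so that the law of $G_m$ is the same. Hence $P(|G_m-x_m|\le c'b_n)\to1$. Lemma 2(b) gives $T_m(b_n)\to0$, whereas $T_m(b_n)\to\rho\delta_0$. This is a contradiction. □

## 3. Order selection from incomplete data

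### 3.1 The criteria

Throughout, $C_n>0$ is deterministic. Let $\hat k$ be the smallest minimizer over $0\le k\le K$ of

$$IC(k)=\inf_{\Phi_k}L_n+kC_n .$$

The criterion is *weakly consistent* if $P(\hat k=q)\to1$, and *strongly consistent* if $\hat k\to q$ a.s.

Let $Q_k$ be the conditional expectation of the complete Gaussian log-likelihood given $x_{obs}$. Both the likelihood and the expectation are taken at the maximum likelihood estimate of order $k$. The *EM*-based criteria are

$$IC_Q(k)=-2Q_k+kC_n,\qquad IC_{cd}(k)=-2Q_k+C_n\operatorname{tr}(I_{oc}I_o^{-1}).$$

Here $I_o$ is the observed information and $I_{oc}$ the conditional expectation of the complete data information, both in the fitted model of order $k$.

For comparison we record the classical behavior, in a form that needs only two moments.

**Proposition 2.** *Suppose that B1 and B2 hold and $C_n=o(n)$. If $p=1$, then $IC$ is weakly consistent when $C_n\to\infty$, and strongly consistent when $\liminf C_n/\log\log n>2$. For any $p$, the same is true of the criterion $N'\log RSS_k+kC_n$, where $RSS_k$ is the least squares residual sum over the $N'$ times $t$ with $R_t=\dots=R_{t-K}=1$.*

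**Proof.** Both contrasts, divided by their number of terms, converge to $\log(1+\delta^T\Gamma\delta)$ up to a constant. So Theorem 1(a) and (b) hold for both, with $J=\Gamma$. Up to a factor $1+o(1)$ and a bounded term, the score is

$$\sum_tR_t\cdots R_{t-K}\,\varepsilon_t(X_{t-1},\dots,X_{t-K}).$$

The summands are stationary ergodic martingale differences with covariance $p^{K+1}\Gamma$, and $N'/n\to p^{K+1}$. Hence, for $k>q$, we have $\Lambda_k=O_P(1)$ and $\limsup\Lambda_k/\log\log n\le2(k-q)$ a.s. □

The failures below therefore come from the way the Gaussian likelihood uses the gaps. The incomplete data still determine the order.

### 3.2 Consistency conditions

**Theorem 3.** *Suppose that Assumptions B1–B3 hold and $C_n=o(n)$. Then $IC$ is weakly consistent if and only if $E\min(\varepsilon^4,nC_n)=o(C_n)$.*

**Proof.** Put $b_n=\sqrt{nC_n}$. The stated condition is $T_n(b_n)\to0$. If it holds, Proposition 1 and (5) give $\Lambda_k=o_P(C_n)$ for $k>q$. Theorem 1(a) excludes $k<q$.

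Conversely, $\hat k=q$ implies $\Lambda_K\le KC_n$. By (5),

$$(v_{q+s}\cdot S_n)^2\le Kb_n^2+o(|S_n|^2).$$

Coordinate $q+s$ of $v_{q+s}$ is nonzero, and $s$ divides $q+s$. So consistency implies condition (iii) of Proposition 1 with $u=v_{q+s}$. □

The proof only needs the penalty increments to lie between two positive multiples of $C_n$ with probability tending to one. It therefore covers $\log N$ in place of $\log n$. It also covers the form $kC_nn/N$ used in the simulations of El Matouat et al. (2016).

**Corollary 1.** *Let $K\ge2$ and $0<p<1$. For every sequence $C_n$, there is an $AR(1)$ process with symmetric i.i.d. innovations of unit variance for which $IC$ is not weakly consistent. If $C_n=o(n)$, a single innovation law causes failure for all $\phi^0$, $p$ and $K$ satisfying B1–B3.*

**Proof.** Let $C_n=o(n)$ and $b_n=\max(1,\sqrt{nC_n})$. Choose increasing $n_j$ with $b_{n_j}/n_j\le2^{-j-1}$ for $j\ge1$. Give $\varepsilon^2$ mass $1/n_j$ at $b_{n_j}$. These atoms contribute at most $1/2$ to the total mass and at most $1/2$ to the mean. Place the remaining mass so that $E\varepsilon^2=1$, and give $\varepsilon$ a random sign. Then $T_{n_j}(b_{n_j})\ge1$, so (2) fails.

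If instead $C_n\ge cn$ infinitely often, take a Gaussian $AR(1)$ process with $0<\log EX_t^2<c$. Since $\bar L(0)=\log EX_t^2$ and $\bar L(\phi^0)\ge0$, order $0$ eventually beats order $1$ along that subsequence. □

We say that $\varepsilon$ has *tail index* $\alpha$ if $P(|\varepsilon|>x)\asymp x^{-\alpha}$ as $x\to\infty$.

**Corollary 2.** *Suppose that B1–B3 hold, that $\varepsilon$ has tail index $\alpha\in(2,4)$, and that $C_n=o(n)$. Then $IC$ is weakly consistent if and only if $C_n/n^{4/\alpha-1}\to\infty$. If $s=1$ and $C_n=o(n^{4/\alpha-1})$, then $P(\hat k=K)\to1$.*

**Proof.** Here $T_n(b)\asymp nb^{-\alpha/2}$ for $b\ge1$, which gives the first claim. Put $\beta_n=n^{2/\alpha}$. Theorem 1(c) and Lemma 2(a) give $S_n=Z_{\nu_n}+o_P(\beta_n)=O_P(\beta_n)$.

The Kolmogorov–Rogozin inequality (Petrov, 1995, Chapter 2) states the following. If one summand avoids each interval of length $h$ with probability at least $\pi$, then a sum of $m$ i.i.d. summands falls in any such interval with probability at most $c(m\pi)^{-1/2}$. For $\varepsilon^2$ and large $h$ we may take $\pi=P(\varepsilon^2>h+2)$.

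Apply this to (7) with $h=\eta\beta_n$, choosing $v_K\cdot d\ne0$ by Theorem 2. We get

$$\limsup_nP(|v_K\cdot S_n|\le\eta\beta_n)\le c\eta^{\alpha/4}.$$

By (5), $(\Lambda_K-\Lambda_{K-1})/C_n\to\infty$ in probability. Since $\Lambda_k$ is nondecreasing in $k$, order $K$ is selected with probability tending to one. □

We next determine when (1) is sufficient and how much it can be weakened. Put $\Omega_k=(v_i^T\Omega v_j)_{q<i,j\le k}$. These matrices do not depend on the innovation law.

**Theorem 4.** *Suppose that Assumptions B1–B3 hold.*

*(a) Let $\kappa=E\varepsilon^4-3$ be finite, and put*

$$c^*=2\max_{q<k\le K}\frac{\lambda_{\max}(I+\kappa\Omega_k)}{k-q}.$$

*If $C_n=o(n)$ and $\liminf C_n/\log\log n>c^*$, then $IC$ is strongly consistent. If $\limsup C_n/\log\log n<c^*$, then $\hat k>q$ infinitely often a.s. Moreover, $c^*\asymp\kappa$ as $\kappa\to\infty$.*

*(b) If $E\varepsilon^4=\infty$, then $IC$ fails to be strongly consistent for some sequence satisfying (1).*

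**Proof.** (a) By Theorem 1(c) and (d) and Stout's theorem, for each $u$,

$$\limsup_n\frac{u\cdot S_n}{\sqrt{2N\log\log n}}=\sqrt{u^T(J+\kappa\Omega)u}\quad\text{a.s.}$$

Use a countable dense set of directions together with (5). This gives

$$\limsup_n\Lambda_k/\log\log n=2\lambda_{\max}(I+\kappa\Omega_k)\quad\text{a.s.}$$

With Theorem 1(a), both statements on $\hat k$ follow. Theorem 2 gives $v_{q+s}^T\Omega v_{q+s}>0$, which proves the last statement.

(b) Suppose that every sequence satisfying (1) is strongly consistent. Put $b_n=\sqrt{n\log\log n}$, and take $\delta_0$ as in the proof of Proposition 1. For some fixed $\theta$, we have $T_n(\theta b_n)\le\delta_0$ for all large $n$. Otherwise there would be $\theta_n\to\infty$, with $\theta_n\le\log n$, such that $T_n(\theta_nb_n)>\delta_0$ infinitely often. By Theorem 3, $C_n=\theta_n^2\log\log n$ would then be inconsistent.

Choose $d=d_{w,i}$ with $v_{q+s}\cdot d\ne0$. Let $j_m$ be the index of the $m$th block with word $w$, and put $n_m=\tau_{j_m}$. Both $j_m/m$ and $n_m/m$ converge a.s. to positive constants. Write $Z_{j_m}=V'_m+dG_m$, where the sequences $(V'_m)$ and $(G_m)$ are independent. With $x_m$ a median of $G_m$, Lemma 2(a) and (c) give

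$$P(|V'_m+dx_m|\le cb_m)\ge0.8\quad\text{for large }m. \tag{8}$$

Partial sums of i.i.d. variables with infinite variance, divided by $b_m$, are a.s. unbounded (Strassen, 1966). Apply this to the symmetrized sequence and use the zero–one law. It follows that $\limsup|G_m-x_m|/b_m=\infty$ a.s.

Hence there is a deterministic sequence $\theta_m\uparrow\infty$, with $\theta_m\le\log m$ for large $m$, such that $|G_m-x_m|>\theta_mb_m$ infinitely often a.s. Indeed, let $\theta_m=r$ on the $r$th of a sequence of consecutive intervals, each long enough to contain such an $m$ with probability at least $1-2^{-r}$.

Condition on $(G_m)$ and apply Fatou's lemma. With probability at least $0.8$, this inequality and the event in (8) occur together infinitely often. Along those $m$, Theorem 1(c) and Stout's theorem for the $\xi_j$ give

$$S_{n_m}=(G_m-x_m)(d+o(1)).$$

By (5), $\Lambda_K\ge c\theta_m^2\log\log m$ at time $n_m$. The sequence $C_n=\theta_{\lceil\sqrt n\rceil}\log\log n$ satisfies (1), and $C_{n_m}\le2\theta_m\log\log m$ eventually. So $\hat k\ne q$ infinitely often with probability at least $0.8$, a contradiction. □

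### 3.3 A vanishing fraction of missing data

Requiring the observed fraction to tend to one does not restore consistency. For power tails, the number of missing values that can be tolerated has an exact order.

**Theorem 5.** *Suppose that B1 and B2 hold with $p=p_n\to1$, $q\ge1$ and $K\ge2q$. Let $\varepsilon$ have tail index $\alpha\in(2,4)$, and let $C_n\to\infty$ with $C_n=o(n)$. Then $IC$ is weakly consistent if and only if*

$$n(1-p_n)=o\big((nC_n)^{\alpha/4}\big).$$

**Proof.** Put $\mu_n=n(1-p_n)$ and $\beta_n=\mu_n^{2/\alpha}$. The condition reads $\beta_n=o(\sqrt{nC_n})$.

There are $K^r$ words with $r$ zeros, each of length at most $K(r+1)$. So $E[\ell_1^{\,c};w_1\ne1^K]=O(1-p_n)$ for every $c$. With probability tending to one, $w_0=1^K$.

The complete data versions of $W_n$ and $D_n$ split along the same blocks and obey the same bounds. They agree with the incomplete versions on the blocks $1^K$. The differences, with two derivatives, are therefore uniformly bounded by

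$$2\sum_{j\le n}M_j1\{w_j\ne1^K\}=O_P(\mu_n)=o_P(n).$$

Hence Theorem 1(a) and (b) hold in probability, with $J$ and $v_i$ computed for $p=1$.

We use (6) and the definitions of $\xi_j$ and $d_{w,i}$ with $g=0$. For deterministic weights $y_t$,

$$P\Big(\Big|\sum_ty_t(\varepsilon_t^2-1)\Big|>x\Big)\le c\vartheta,\qquad \vartheta=x^{-\alpha/2}\sum_t|y_t|^{\alpha/2}. \tag{9}$$

To prove this, truncate each term at $x$. The truncation has an effect with probability $O(\vartheta)$, shifts the mean by $O(x\vartheta)$, and leaves variance $O(x^2\vartheta)$. Chebyshev's inequality gives (9) for small $\vartheta$, and otherwise it is trivial.

Apply (9) conditionally on $R$. Since $d_{1^K,i}=0$, we obtain $Z_{\nu_n}=O_P(\beta_n)$. Similarly $W_n(\phi^0)-N=O_P(n^{2/\alpha})$, because its off-diagonal part is $O_P(\sqrt n)$. Also $\nabla D_n(\phi^0)=O_P(1+\mu_n)$. The last term of (6) is thus $O_P((1+\mu_n)n^{2/\alpha-1})=o_P(1+\beta_n)$. Therefore

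$$S_n=Z_{\nu_n}+O_P(\sqrt n)+o_P(\beta_n)=O_P(\sqrt n+\beta_n).$$

Sufficiency follows from (5).

For necessity, suppose that $IC$ is consistent and $\beta_n\ge c\sqrt{nC_n}$ along a subsequence. Then $\beta_n/\sqrt n\to\infty$, and (5) gives $P(|v_{2q}\cdot Z_{\nu_n}|\le c'\beta_n)\to1$.

By Lemma 1 and the first identity in (4), the word $01^K$ has a position with $v_{2q}\cdot d\ne0$. This word occurs $(1+o_P(1))\mu_n/K$ times among the first $\nu_n$ blocks. So (7) holds with $m=\lfloor\mu_n/(2K)\rfloor$.

Conditioning on $V_n$ yields numbers $x_n$ with $P(|G_m-x_n|\le c\beta_n)\to1$. Lemma 2(b) then gives $T_m(\beta_n)\to0$. But $T_m(\beta_n)\ge mP(\varepsilon^2>\beta_n)\asymp1$, a contradiction. □

### 3.4 The *EM*-based criteria

We return to a fixed $p$. For $IC_Q$ and $IC_{cd}$, the score has to be small compared with $C_n$ itself, rather than with $\sqrt{nC_n}$.

**Theorem 6.** *Suppose that B1 and B2 hold with $q\ge1$ and $K\ge2q$. There is a set $\mathcal P\subset(0,1)$, depending only on $\phi^0$ and $K$ and with no accumulation point in $(0,1]$, such that the following holds for $p\in(0,1)\setminus\mathcal P$. We have $P(IC_Q(q)\le IC_Q(k)\text{ for all }k>q)\to1$ if and only if*

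$$nE\min(1,\varepsilon^4/C_n^2)\to0. \tag{10}$$

*Condition (10) is necessary for weak consistency of either $IC_Q$ or $IC_{cd}$.*

**Proof.** The quantity $Q_k$ is the observed log-likelihood minus the entropy of the fitted conditional law of the missing values. With $\hat\sigma_k^2=W_n(\hat\phi_k)/N$, the Gaussian entropy formula gives

$$-2Q_k=n\log(2\pi e\hat\sigma_k^2)+\log\det\Gamma_{\{1,\dots,n\}}(\hat\phi_k).$$

The last determinant equals $\det\Gamma_{\{1,\dots,K\}}(\hat\phi_k)$. For $k>q$, Theorem 1 now gives, almost surely,

$$\begin{aligned}2(Q_k-Q_q)&=\frac nN\{\Lambda_k+D_n(\hat\phi_k)-D_n(\hat\phi_q)\}+o(1)\\&=p^{-1}h_k\cdot S_n+o(|S_n|)+o(1),\qquad h_k=\sum_{q<i\le k}(g\cdot v_i)v_i .\end{aligned} \tag{11}$$

Let $\mathcal P$ be the zero set in $(0,1)$ of $\chi(p)=g\cdot v_{2q}$. The expectations that define $g$ and $J$ are series over words. Each term is the probability of the word times a coefficient that is free of $p$ and bounded by a polynomial in the length. For complex $p$, the words with $r$ zeros contribute at most

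$$c(r+1)^c|p|^K\{|1-p|(1+|p|+\dots+|p|^{K-1})\}^r .$$

On $(0,1]$ the expression in braces equals $1-p^K<1$. So $g$, $J$, $v_{2q}$ and $\chi$ are analytic near every point of $(0,1]$.

As $p\to1$, we have $EN_1\to K$, and each of the $K$ words with one zero has probability $1-p+O((1-p)^2)$. Lemma 1 gives

$$\chi(p)=-\frac{2(\phi_q^0)^2}{1+|\phi^0|^2}(1-p)+O((1-p)^2).$$

Thus $\chi$ is not identically zero, and $\mathcal P$ has no accumulation point in $(0,1]$.

If (10) holds, then $C_n\to\infty$ and $S_n=o_P(C_n)$, so (11) excludes overfitting. Conversely, for $p\notin\mathcal P$, coordinate $2q$ of $h_{2q}$ is nonzero, and $s$ divides $2q$. Suppose that $IC_Q(q)\le IC_Q(2q)$ with probability tending to one. Then (11) gives condition (iii) of Proposition 1 with $u=h_{2q}$ and $b_n=\max(C_n,1)$. Hence $C_n\to\infty$ and (10) holds.

The same necessity argument applies to $IC_{cd}$ if its traces for $k\ge q$ are eventually bounded by a constant. The matrix $I_o/n$ has a positive definite limit: the $\sigma^2$ entry is positive, and its Schur complement is the leading block of $pJ$. The complete data Hessian is $O(n+\sum_{t\le n}X_t^2)$. Near $\phi^0$ the eigenvalues of all covariance matrices stay bounded away from $0$ and $\infty$. So the fitted conditional expectation of $\sum_{t\le n}X_t^2$ is $O(n+|x_{obs}|^2)=O(n)$ a.s. Hence $I_{oc}=O(n)$, with a deterministic constant, and the traces are bounded. □

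The reduction to $IC$ in El Matouat et al. (2016) treats the difference of the entropy terms as negligible. Equation (11) shows that for autoregressions it is in general linear in the score.

## 4. Examples

### 4.1 A second order autoregression

El Matouat et al. (2016) simulate the model $X_t=1.4X_{t-1}-0.49X_{t-2}+\varepsilon_t$ with Gaussian innovations and $K=10$. Here $q=2$ and $s=1$. Consider also standardized Student innovations with $\alpha>2$ degrees of freedom. As $x\to\infty$, $E\min(\varepsilon^4,x)$ is bounded for $\alpha>4$, of order $\log x$ for $\alpha=4$, and of order $x^{1-\alpha/4}$ for $\alpha<4$. Proposition 2 and Theorems 3 and 6 give Table 1.

**Table 1.** Conditions for weak consistency when $C_n=o(n)$. Here $x_n\gg y_n$ means $x_n/y_n\to\infty$.

| Innovations | $IC$, $p=1$ (sufficient) | $IC$, $p<1$ (necessary and sufficient) | $IC_Q$ and $IC_{cd}$, $p<1$, $p\notin\mathcal P$ (necessary) |
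|---|---|---|---|
| Gaussian, or $\alpha>4$ | $C_n\to\infty$ | $C_n\to\infty$ | $C_n\gg\sqrt n$ |
| $\alpha=4$ | $C_n\to\infty$ | $C_n\gg\log n$ | $C_n\gg\sqrt{n\log n}$ |
| $2<\alpha<4$ | $C_n\to\infty$ | $C_n\gg n^{4/\alpha-1}$ | $C_n\gg n^{2/\alpha}$ |

For any fixed $p<1$, the observed data *BIC* is thus consistent exactly when $\alpha>4$. For $\alpha=3$, it selects order $10$ with probability tending to one. By Theorem 5, it then tolerates an expected number $o((n\log n)^{3/4})$ of missing values and no more.

For $p\in(0,1)\setminus\mathcal P$, the *EM*-based criteria with $C_n=\log n$ are inconsistent even for Gaussian innovations. This is an asymptotic statement, whereas the published simulations have $n\le1000$. We have not determined whether the four rates used there avoid $\mathcal P$.

### 4.2 A single gap in a first order autoregression

Take $K=2$ and $\phi^0=(\varphi,0)$ with $\varphi\ne0$, in the setting of Section 3.3, where $g=0$ and $v_2=(-\varphi,1)$. For the word $011$, the two prediction errors are $\varphi\varepsilon_t+\varepsilon_{t+1}$ and $\varepsilon_{t+2}$, where $t$ is the missing time. Their variances are $1+\varphi^2$ and $1$, with derivatives $-2\varphi^2$ and $0$ along $v_2$. The definition of $F_w$ gives

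$$v_2\cdot\zeta=-\frac{\varphi^4(\varepsilon_t^2-1)+\varphi^2(\varepsilon_{t+1}^2-1)}{(1+\varphi^2)^2}.$$

An innovation that falls in the gap, or just after it, enters the score for the superfluous second lag through its square. In a fully observed stretch the same innovation would enter only linearly.

## 5. Conclusion

For complete autoregressive data with i.i.d. innovations of finite variance, the usual penalty conditions hold whatever the innovation law. Under Assumptions B1–B3, random deletion removes this property at every positive rate. Among penalties $C_n=o(n)$, weak consistency of the observed Gaussian likelihood criterion is equivalent to (2). The range (1) guarantees strong consistency exactly when the fourth moment is finite, and its lower end cannot be replaced by any distribution-free multiple of $\log\log n$. Outside a discrete set of rates, and for $K\ge2q$, the *EM*-based criteria need the larger penalties (10). Least squares on fully observed windows keeps the complete data conditions, at the cost of discarding observations.

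Our lower bounds do not cover infinite variance, white noise, or seasonal models with $K<q+s$.

## References

Akaike, H. (1973). Information theory and an extension of the maximum likelihood principle. In: Petrov, B.N., Csaki, F., eds. *Second International Symposium on Information Theory* (pp. 267–281). Budapest: Akadémiai Kiadó.

Balov, N. (2013). Consistent model selection of discrete Bayesian networks from incomplete data. *Electron. J. Stat.* 7:1047–1077.

Baudry, J.-P. (2015). Estimation and model selection for model-based clustering with the conditional classification likelihood. *Electron. J. Stat.* 9:1041–1077.

Billingsley, P. (1968). *Convergence of Probability Measures*. New York: Wiley.

Cavanaugh, J.E., Shumway, R.H. (1998). An Akaike information criterion for model selection in the presence of incomplete data. *J. Stat. Plann. Inference* 67:45–65.

Dunsmuir, W., Robinson, P.M. (1981). Parametric estimators for stationary time series with missing observations. *Adv. Appl. Probab.* 13:129–146.

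El Matouat, A., Djibril Moussa, F., Hamzaoui, H. (2016). Consistency of information criteria for model selection with missing data. *Commun. Stat. Theory Methods* 45(23):6900–6914.

Engel, G.M., Schneider, H. (1980). Matrices diagonally similar to a symmetric matrix. *Linear Algebra Appl.* 29:131–138.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. New York: Wiley.

Garcia, R.I., Ibrahim, J.G., Zhu, H. (2010). Variable selection for regression models with missing data. *Stat. Sin.* 20:149–165.

Hall, P., Yao, Q. (2003). Inference in ARCH and GARCH models with heavy-tailed errors. *Econometrica* 71:285–317.

Hannan, E.J., Quinn, B.G. (1979). The determination of the order of an autoregression. *J. R. Stat. Soc. B* 41:190–195.

Ibrahim, J.G., Zhu, H., Tang, N. (2008). Model selection criteria for missing-data problems using the EM algorithm. *J. Am. Stat. Assoc.* 103:1648–1658.

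Jones, R.H. (1980). Maximum likelihood fitting of ARMA models to time series with missing observations. *Technometrics* 22:389–395.

Knight, K. (1989). Consistency of Akaike's information criterion for infinite variance autoregressive processes. *Ann. Stat.* 17:824–840.

Nishii, R. (1988). Maximum likelihood principle and model selection when the true model is unspecified. *J. Multivar. Anal.* 27:392–403.

Petrov, V.V. (1995). *Limit Theorems of Probability Theory*. Oxford: Clarendon Press.

Schwarz, G. (1978). Estimating the dimension of a model. *Ann. Stat.* 6:461–464.

Shimodaira, H., Maeda, H. (2018). An information criterion for model selection with missing data via complete-data divergence. *Ann. Inst. Stat. Math.* 70:421–438.

Stout, W.F. (1970). The Hartman–Wintner law of the iterated logarithm for martingales. *Ann. Math. Stat.* 41:2158–2160.

Strassen, V. (1966). A converse to the law of the iterated logarithm. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 4:265–268.
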